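# A Short Proof of Regret Transfer, and Its Use in Parameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret transfer warm starts regret matching with discounted regrets from a related game. We prove Brown and Sandholm's regret transfer theorem at full strength in two displayed lines, using no auxiliary result. The same lines cover extensive-form games, and one triangle inequality improves the original explicit discount. The key inequality is Blackwell's, so our proof compresses the known argument and does not replace it with a new one.

We then turn to their second theorem, which says that a gradient method built on regret transfer finds a locally optimal parameter vector. We show that this is false as stated, even for a concave value function. We prove convergence under the same hypotheses for a different parameter update.

## Introduction

Suppose an agent has learned to play a game, and the payoffs then change. Brown and Sandholm (2014), henceforth BS, showed how much of that learning can be kept if the agent uses *regret matching* (Hart and Mas-Colell 2000). We begin with the definitions. For now the game is finite and in normal form, with any number of players.

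Fix a player $i$ with $n$ actions and payoff function $u_i$. Let $\Delta$ bound the difference between any two of that player's payoffs. For a vector $x$, let $x_+$ be its positive part and $\|x\|$ its Euclidean norm. Its *potential* is $\Phi(x)=\|x_+\|^2$. Inequalities between vectors are coordinatewise. If $x\le y$ then $0\le x_+\le |y|$, so

$$x\le y\quad\Longrightarrow\quad \|x_+\|\le\|y\|. \tag{1}$$

The *instantaneous regret* at a strategy profile $\sigma$ is the vector

$$r(a)=u_i(a,\sigma_{-i})-u_i(\sigma).$$

Its entries lie in $[-\Delta,\Delta]$, and its mean under $\sigma_i$ is zero.

Regret matching stores a *cumulative regret* vector $Q$. It plays $\sigma_i$ proportional to $Q_+$, or uniformly if $Q_+=0$, and then adds $r$ to $Q$. In both cases $Q_+$ is a multiple of $\sigma_i$. Hence, whatever the other players do,

$$Q_+\cdot r=0,\qquad \|r\|^2\le n\Delta^2. \tag{2}$$

### Contributions and Outline

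We take Theorem 1 of BS, on regret transfer, to be their main theorem, since all their later results rest on it. The next section proves it from (1) and (2) and derives its consequences.

BS reach the theorem through a lemma that extends the potential bound of Cesa-Bianchi and Lugosi (2006) to a nonzero start. Their proofs appear in an extended version that we have not seen. Recent treatments obtain the potential bound from a smoothness inequality for $z\mapsto z_+^2$ (Soleymani and Piliouras 2026, Section 3.1; Li and Huang 2026, Lemma 14). Warm starts have also been built from strategies (Brown and Sandholm 2016) and from approximate regrets (Becker and Sunberg 2025).

Our proof needs no separate lemma and uses (1) in place of the smoothness inequality. The saving is modest, because that step is the projection argument of Blackwell (1956) written in coordinates. The case $w=0$ of the theorem is the classical regret bound, so every proof of the theorem also proves that bound. Ours is as short as the shortest proof of the classical bound that we know. **We have not found an argument strictly simpler than Blackwell's.**

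The section after that treats Theorem 2 of BS, on parameter optimization. We give a counterexample, so that theorem has no proof at full strength. We then give short proofs of a corrected iteration count and of a replacement theorem.

## Regret Transfer: Continuing from Discounted Regrets

Suppose $T$ profiles were played in a game $\Gamma$, and let $\Gamma'$ differ from $\Gamma$ only in its payoffs. Let $Q'$ be the cumulative regret of those profiles evaluated in $\Gamma'$, and let $\Delta$ refer to $\Gamma'$. The profiles may be arbitrary.

**Theorem 1** (BS). *Let $w\ge0$ satisfy*

$$w\,\Phi(Q')\le Tn\Delta^2. \tag{3}$$

*Run regret matching in $\Gamma'$ from $Q_0=wQ'$, and let $Q_t$ be the cumulative regret after $t$ new iterations. Whenever $wT+T_2>0$, the weighted average regret after $T_2$ new iterations satisfies*

$$\max_a\frac{Q_{T_2}(a)}{wT+T_2}\le\frac{\Delta\sqrt n}{\sqrt{wT+T_2}}.$$

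*Proof.* Since $Q_t\le (Q_{t-1})_++r_t$, (1) and (2) give

$$\Phi(Q_t)\le\|(Q_{t-1})_++r_t\|^2=\Phi(Q_{t-1})+\|r_t\|^2\le\Phi(Q_{t-1})+n\Delta^2. \tag{4}$$

Summing and using (3), we get for every action $a$

$$Q_{T_2}(a)_+^2\le\Phi(Q_{T_2})\le w^2\Phi(Q')+T_2n\Delta^2\le(wT+T_2)\,n\Delta^2.$$

Take square roots and divide by $wT+T_2$. ∎

To transfer repeatedly, it helps to name what this proof preserves. A *record* is a finite list of profiles with nonnegative weights. Let $\tau$ be its total weight and $Q$ the weighted sum of its regrets. We call it *on schedule* if

$$\Phi(Q)\le\tau n\Delta^2.$$

The empty record is on schedule. By (4), a record stays on schedule when we append a regret-matching iteration of weight one. Condition (3) puts the discounted record on schedule in $\Gamma'$.

We can also choose $w$ without computing the potential.

**Proposition 1.** *Let $\Delta>0$ bound the payoff range in both games. Suppose a record of weight $\tau>0$ is on schedule in $\Gamma$, and no entry of its average regret $Q/\tau$ rises by more than $\delta\ge0$ in passing to $\Gamma'$. Multiplying its weights by any $w$ with*

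$$0\le w\le\left(1+\delta\sqrt\tau/\Delta\right)^{-2} \tag{5}$$

*puts it on schedule in $\Gamma'$.*

*Proof.* We have $Q'\le Q_++\tau\delta\mathbf 1$. By (1) and the triangle inequality,

$$\|Q'_+\|\le\Delta\sqrt{\tau n}+\tau\delta\sqrt n=\Delta\sqrt{\tau n}\left(1+\delta\sqrt\tau/\Delta\right).$$

Thus $\Phi(wQ')=w^2\Phi(Q')\le w\tau n\Delta^2$. ∎

Proposition 1 of BS allows $w\le(1+2\delta\sqrt{n\tau}/\Delta+\delta^2\tau/\Delta^2)^{-1}$. Bound (5) removes the factor $\sqrt n$ from the middle term.

### Approximate Equilibria in Zero-Sum Games

In a two-player zero-sum game, the *gap* of a profile $\sigma$ is

$$\max_x u_1(x,\sigma_2)-\min_y u_1(\sigma_1,y).$$

Both $u_1(\sigma)$ and the value of the game lie between these two terms. So a profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium, and its payoff is within $\epsilon$ of the value.

**Corollary 1.** *In a two-player zero-sum game, suppose a record of weight $\tau>0$ is on schedule for both players. Its weighted average profile has gap at most $2\max_i\Delta_i\sqrt{n_i/\tau}$. This applies with $\tau=wT+T_2$ when both players use Theorem 1 with the same $w$.*

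*Proof.* Add the players' largest weighted average regrets. The realized payoffs cancel, leaving the gap. ∎

### Extensive-Form Games

Now take a finite extensive-form game with perfect recall. Player $i$ has $m$ information sets, each with at most $k$ actions. Let $\pi^\sigma_{-i}(h)$ be the contribution of chance and the other players to the probability of history $h$. Let $u_i(\sigma,ha)$ be the expected payoff after action $a$ is taken at $h$. Define

$$c(I,a)=\sum_{h\in I}\pi^\sigma_{-i}(h)\,u_i(\sigma,ha),\qquad r(I,a)=c(I,a)-\sum_b\sigma_i(I,b)\,c(I,b).$$

*Counterfactual regret minimization* (CFR) runs regret matching on $r(I,\cdot)$ at each information set $I$. Perfect recall gives $\sum_{h\in I}\pi^\sigma_{-i}(h)\le1$, so $|r(I,a)|\le\Delta$.

Stack all these regrets into one vector and put $n=mk$. Summing over information sets gives (2). Therefore (4), Theorem 1 and Proposition 1 hold for the stacked vector.

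To pass to regret in the whole game, we use Theorem 3 of Zinkevich et al. (2007), as BS do. It states that every finite sequence of profiles satisfies

$$\max_{x}\sum_t\left[u_i(x,\sigma^t_{-i})-u_i(\sigma^t)\right]\le\sum_I\max_a Q(I,a)_+, \tag{6}$$

where $Q=\sum_t r_t$. Repetition and scaling extend (6) to nonnegative rational weights, and continuity extends it to all records.

**Corollary 2.** *If a record of weight $\tau>0$ is on schedule for the stacked vector, player $i$'s weighted average regret in the whole game is at most $\Delta m\sqrt{k/\tau}$.*

*Proof.* By Cauchy–Schwarz, the right side of (6) is at most $\sqrt{m\,\Phi(Q)}\le\Delta m\sqrt{k\tau}$. Divide by $\tau$. ∎

Thus the single condition (3) suffices, whereas BS impose one at each information set. Their conditions imply ours by summation. In the two-player zero-sum case, we average strategies using also each player's own reach probabilities, as is usual in CFR. The gap is then again the sum of the two average regrets.

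## Optimizing a Parameter

Let $\Gamma_\theta$ be two-player zero-sum games with a common structure, indexed by a compact box $B\subset\mathbb R^N$. Wherever they are evaluated, the payoffs are $L$-Lipschitz in $\|\cdot\|_\infty$ and have range at most $\Delta$. The value $v(\theta)$ to Player 1 is then $L$-Lipschitz too. Fix $\alpha,K>0$ and a positive learning rate with $\ell_s=\Omega(\sqrt s)$ and $\sum_s1/\ell_s=\infty$.

The method of BS is built from a routine that we call a *tracker*. It follows a path $p_1,p_2,\dots$ of parameters, starting with an empty record. At step $s$ it runs regret matching or CFR for both players in $\Gamma_{p_s}$ until $\tau\ge Ks$, and outputs the average profile. It then moves to $p_{s+1}$ and multiplies all weights by

$$w=\left(1+2\delta\sqrt{k\tau}/U+\delta^2\tau/U^2\right)^{-1}.$$

Here $U\in(0,\Delta]$ is a constant and $k$ is the largest number of actions at any decision. The number $\delta$ is the largest rise in any average regret, or zero if none rises.

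**Proposition 2.** *For a constant $C$ independent of the path, the output at step $s$ has gap at most $C/\sqrt s$ in $\Gamma_{p_s}$. Step $s+1$ takes $O(1+s^{3/2}\|p_{s+1}-p_s\|_\infty)$ iterations.*

*Proof.* The weight satisfies (5), so the record is always on schedule. Corollaries 1 and 2 give the gap.

Since $w\le1$, induction shows that step $s$ ends with $\tau\in[Ks,Ks+1)$. Put $x=\delta\sqrt{k\tau}/U$, so that $w\ge(1+x)^{-2}\ge1-2x$. The next step takes at most

$$K+1+(1-w)\tau\le K+1+2x\tau$$

iterations. Finally, $\delta\le2L\|p_{s+1}-p_s\|_\infty$. ∎

Algorithm 1 of BS runs $2N$ trackers at the points $\theta_s\pm h_s\xi_d$, where $h_s=s^{-1/4}$ and $\xi_d$ is the $d$th unit vector. It subtracts the output payoff at $\theta_s-h_s\xi_d$ from that at $\theta_s+h_s\xi_d$ and divides by $2h_s$ to obtain $\hat g_{d,s}$. It then sets

$$\theta_{s+1}=\theta_s+\alpha\hat g_s/\ell_s.$$

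Since $h_s-h_{s+1}\le s^{-5/4}/4$, Proposition 2 bounds the cost of the next step by

$$O\left(s^{1/4}+s^{3/2}\|\hat g_s\|_\infty/\ell_s\right).$$

BS state this without an additive term, but some such term is needed because $\tau$ must grow even when $\hat g_s=0$. Proposition 2 also gives $\|\hat g_s\|_\infty\le L+Cs^{-1/4}$. Their count of $O(\sqrt s)$ iterations per step for $\ell_s=s$ therefore stands.

### A Counterexample to Convergence

Theorem 2 of BS also asserts that $\theta_s$ converges to a local maximizer of $v$. The obstacle is that central differences of a nonsmooth function can miss a direction of ascent. Up to sign and scale, the function below is one we recall from Khan and Yuan (2020), who use it to show that central differences need not give a subgradient in three dimensions. We show that it traps the whole trajectory.

**Proposition 3.** *For every $\alpha$, $K$ and learning rate as above, there is a Lipschitz family of $2\times2$ games with concave value on $B=[0,4]^3$ for which Algorithm 1 of BS, from every interior starting point, stays bounded away from the only local maximizer.*

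*Proof.* Since $\ell_s=\Omega(\sqrt s)$, we can choose $\beta>0$ with $\alpha\beta\le\ell_sh_s$ for all $s$. For $\theta\in\mathbb R^3$, give Player 1 the payoff matrix

$$\begin{pmatrix}f(\theta)+1&f(\theta)-1\\ f(\theta)-1&f(\theta)+1\end{pmatrix},\qquad f(\theta)=\beta\left(2\min_d\theta_d-\theta_1-\theta_2-\theta_3\right). \tag{7}$$

The value is $f$, which is concave. Since $f(\theta)\le-\beta\max_d\theta_d$ and $f(0)=0$, the origin is its only maximizer on $B$. By concavity it is also the only local maximizer.

Both players start uniformly, so all regrets remain zero and every tracker returns the exact value. Write $\theta$ for the current point and $\mu_d=\min_{e\ne d}\theta_e$. Then

$$\hat g_{d,s}=\frac{\beta}{h_s}\Big(\min\{\theta_d+h_s,\mu_d\}-\min\{\theta_d-h_s,\mu_d\}-h_s\Big).$$

The expression in parentheses is $\mu_d-\theta_d$ clipped to $[-h_s,h_s]$. As $\alpha\beta/(\ell_sh_s)\le1$, the updated coordinate lies between $\theta_d$ and $\mu_d$. So the smallest coordinate never falls and the largest never rises. ∎

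From a start in $[1,3]^3$, every evaluated point lies in $B$, so no boundary convention avoids the failure. Nor does it help to ask only for a stationary point, since $f$ has slope $\beta$ along $-(1,1,1)$ everywhere.

### A Convergent Replacement

Under these hypotheses some exhaustive search is unavoidable, by a standard argument from global optimization (see Stephens and Baritompa 1998). Consider a deterministic method that learns about the family only by evaluating payoffs, and that always converges to a local maximizer. Run it on the matrix in (7) with $f=0$, and let $P$ be the closure of all points it evaluates or reports. The run is unchanged if $f$ is replaced by the Lipschitz function $\operatorname{dist}(\cdot,P)$. The limit lies in $P$ and must locally maximize this function, so $P$ contains a neighborhood of the limit in $B$.

We therefore combine one tracker with a covering search in the tradition of Piyavskii (1972) and Shubert (1972).

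**Algorithm A.** For each phase $j=1,2,\dots$:

1. Bisect every side of every current cell, starting from $B$. Cells are closed. Order them so that children of an earlier cell precede children of a later one.
2. Move the tracker through the cell centers along straight lines. At step $s$ it moves a distance $\alpha/\ell_s$, or less on arrival. It spends at least one step at each center.
3. At the center of cell $D$, store the output profile and its payoff $\hat v_D$.
4. Put $\varepsilon_j=C/\sqrt j+L2^{-j}\operatorname{diam}B$. Say that $D$ *passes* if $\hat v_D\ge\max_E\hat v_E-2\varepsilon_j$, where $E$ ranges over this phase's cells. Report the center and profile of the first cell that passes.

**Theorem 2.** *The centers reported by Algorithm A converge to a global maximizer $\theta^*$ of $v$ on $B$. The gaps of the reported profiles in $\Gamma_{\theta^*}$ tend to zero. Step $s+1$ takes $O(1+s^{3/2}/\ell_s)$ iterations.*

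*Proof.* Proposition 2 gives the cost. Every phase ends because $\sum_s1/\ell_s$ diverges.

Steps in phase $j$ have $s\ge j$, so $|\hat v_D-v(\theta)|\le\varepsilon_j$ for all $\theta\in D$. With $M=\max_Bv$, it follows that $|\max_E\hat v_E-M|\le\varepsilon_j$. Hence every cell containing a maximizer passes, and $v\ge M-4\varepsilon_j$ throughout every cell that passes.

Fix a phase, and let $D$ be its first cell that contains a maximizer. On the compact union of the earlier cells, $v$ is bounded away from $M$. So in all sufficiently late phases, no descendant of those cells passes, while some descendant of $D$ does. All sufficiently late reports thus lie in $D$.

The fixed phase was arbitrary, so the reported centers form a Cauchy sequence. Their limit $\theta^*$ has $v(\theta^*)=M$. If $\theta$ is the center reported in phase $j$, its profile has gap at most $C/\sqrt j+2L\|\theta-\theta^*\|_\infty$ in $\Gamma_{\theta^*}$, which tends to zero. ∎

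Phase $j$ visits $2^{jN}$ cells. Algorithm A shows that convergence is attainable under the hypotheses of BS, but it is not a practical substitute for their method.

## Conclusions

Regret transfer follows from Blackwell's one-step inequality, summed from a nonzero start. This proves the theorem for arbitrary past play, improves the explicit discount, and needs only one condition per player in an extensive-form game.

The savings from regret transfer along a moving parameter are just as easy to prove. Convergence of the parameter is a separate matter. The gradient method of BS can fail for Lipschitz payoffs, while a covering search with the same tracker converges. Our counterexample does not contradict their poker experiments, and we leave open which further assumptions would justify the gradient method there.

## References

Becker, T., and Sunberg, Z. 2025. Simultaneous AlphaZero: Extending tree search to Markov games. arXiv:2512.12486.

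Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6:1–8.

Brown, N., and Sandholm, T. 2014. Regret transfer and parameter optimization. In *AAAI Conference on Artificial Intelligence*.

Brown, N., and Sandholm, T. 2016. Strategy-based warm starting for regret minimization in games. In *AAAI Conference on Artificial Intelligence*.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68:1127–1150.

Khan, K. A., and Yuan, Y. 2020. Constructing a subgradient from directional derivatives for functions of two variables. *Journal of Nonsmooth Analysis and Optimization* 1.

Li, B., and Huang, L. 2026. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410.

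Piyavskii, S. A. 1972. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics* 12(4):57–67.

Shubert, B. O. 1972. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis* 9:379–388.

Soleymani, A., and Piliouras, G. 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

Stephens, C. P., and Baritompa, W. 1998. Global optimization requires global information. *Journal of Optimization Theory and Applications* 96:575–588.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems*.
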